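\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,float,algorithm}
\usepackage[round]{natbib}
\usepackage[margin=2.55cm]{geometry}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Residual linkage clustering for efficient selection of block diagonal Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study model selection in a Gaussian graphical model on $p$ features whose connected components are unknown and have at most $m$ features each. The cluster graphical lasso is known to be consistent under irrepresentability, norm bounds, and a lower bound on every within-component covariance, provided that the number of components is given. We remove all of these conditions by changing the linkage used for clustering. The resulting procedure runs in polynomial time. If the maximum degree is $d$ and the non-zero partial correlations are at least $\kappa$ in magnitude, it recovers the components and the signed edges from
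$O\{(\kappa^{-2}+d^2)\log p+m(\kappa^{-1}+d)\}$
observations, however ill-conditioned the covariance matrix is. In particular, $O\{(\kappa^{-2}+m^2)\log p\}$ observations suffice. Here the first term is necessary for every method, and for $m\le p^{1/2-\epsilon}$ the second matches a lower bound for polynomials of logarithmic degree. We also show that for fixed $\kappa$ and any $1\le\ell\le m$, time $p^{O(\ell\log^2 2\ell)}$ reduces the requirement to $O(\ell^{-1}m^2\log p)$ observations. This agrees with the low-degree prediction up to the factor $\log^2 2\ell$ in the exponent.
\end{abstract}

\section{Introduction}
A graphical model describes which pairs of variables remain dependent after conditioning on all the others. In applications such as genomics and finance, one often expects the graph to split into groups that do not interact. If the groups were known, a large estimation problem would reduce to several small ones. This paper is about the statistical and computational cost of not knowing them.

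Suppose that the $n\times p$ matrix $\X$ has independent $N(0,\Sigma)$ rows, where $p\ge2$ and $\Sigma$ is positive definite. Write $\Theta=(\theta_{ij})=\Sigma^{-1}$. The partial correlation of features $i\ne j$ is
\[
\rho_{ij}=-\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}},
\]
and the edge set $E$ consists of the pairs with $\rho_{ij}\neq0$. Let $C_1,\ldots,C_K$ be the connected components, with sizes $p_1,\ldots,p_K$. Let $m=\max_kp_k$, let $d$ be the maximum degree, and let $\kappa=\min_{(i,j)\in E}|\rho_{ij}|$.

The \emph{cluster graphical lasso} (CGL) of \citet{TWS} forms $K$ clusters by single, average or complete linkage, and fits a graphical lasso to each. Its main guarantee, Theorem 4 of that paper, is as follows. Here $\Sigma_k$ is the $k$th block of $\Sigma$, $F_k$ is the support of $\Sigma_k^{-1}$, and $\Gamma^{(k)}=\Sigma_k\otimes\Sigma_k$. The norm $\|\cdot\|_\infty$ is the largest absolute row sum, as in the theorem of \citet{RWRY} on which the proof rests.

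\begin{theorem}[\citealp{TWS}]\label{old}
Let $K$ be known, with $K=O(\min_kp_k)$ and $\min_kp_k\to\infty$. Assume that
\begin{enumerate}[(i)]
\item $|\Sigma_{ij}|=\Omega(\sqrt{\log p/n})$ for all $i,j$ in the same component;
\item $\|\Sigma_k\|_\infty$ and $\|(\Gamma^{(k)}_{F_kF_k})^{-1}\|_\infty$ are uniformly bounded;
\item the matrices $\Gamma^{(k)}$ satisfy the irrepresentability condition of \citet{RWRY};
\item $\min_{(i,j)\in E}|\theta_{ij}|=\Omega(\sqrt{\log p/n})$ and $n=\Omega(\log p\vee d^2\log m)$.
\end{enumerate}
Then suitably tuned CGL recovers $E$ with probability tending to one.
\end{theorem}

These conditions are more demanding than (iv) suggests. Summing (i) along a row of the largest block and using (ii) gives
\begin{equation}\label{hidden}
n=\Omega(m^2\log p).
\end{equation}
Since $p\le Km=O(m^2)$, they even force $n=\Omega(p\log p)$. Nor can (i)--(iii) simply be dropped: for every $n$, CGL can fail on a graph with four nodes and $\kappa=1/2$ (Remark~\ref{fail}). The reason is that a strong edge need not produce any appreciable marginal correlation.

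In this paper, we compare clusters through their regression residuals and their linear spans. Once some features have been merged, their residuals can reveal dependence that was invisible before. We show that this process cannot stop while a strong edge still joins two clusters. The result is a consistency theorem without (i), (ii) or (iii), and without any knowledge of or restriction on $K$. It allows $p$ to be exponentially large in $n$. For fixed $d$ and $\kappa$, it replaces (\ref{hidden}) by $n=\Omega(m+\log p)$.

Section~\ref{sec:link} introduces the linkage and relates it to matrix inversion. Section~\ref{sec:method} describes the estimator, together with a slower version that needs fewer observations. Section~\ref{sec:cons} contains the consistency results, the lower bounds, and a comparison with earlier work. We close with a discussion in Section~\ref{sec:disc}.

\section{Partial correlations and residual linkage}\label{sec:link}
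Fix an error probability $\delta\in(0,1)$, and set
\[
L=\log(20p^4/\delta)>5,\qquad h=16/n,\qquad \tau=\sqrt{h(L+2)}\le5\sqrt{L/n}.
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_W$ for the orthogonal projection onto a subspace $W\subseteq\mathbb R^n$. Almost surely, any set of at most $n$ columns of $\X$ is linearly independent, and we assume this throughout. For a set $U$ of at most $n$ features, let
\[
\Omega^U=(\X_U^T\X_U)^{-1},\qquad \hat\rho^{\,U}_{ij}=-\Omega^U_{ij}\Big/\sqrt{\Omega^U_{ii}\Omega^U_{jj}}\quad(i\ne j\in U).
\]
Thus $\hat\rho^{\,U}_{ij}$ is the sample partial correlation computed within $U$.

Consider a cluster $A$ with $|A|\le n$, and a feature $j\in A$. Let $u_j$ be the residual from regressing $\X_j$ on the other features of $A$. Let $q_j$ be the residual from regressing $\X_j$ on the features of $A$ with smaller index. Both are scaled to unit length, so $(q_j)_{j\in A}$ is an orthonormal basis for the column space of $\X_A$. Let $\mathcal W(A)$ consist of this column space and the lines spanned by the individual $u_j$ and $q_j$. The \emph{residual linkage} of two disjoint clusters is
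\begin{equation}\label{linkage}
\Lambda(A,B)=\max_{W\in\mathcal W(A),\,W'\in\mathcal W(B)}\frac{\|P_WP_{W'}\|^2}{\dim W+\dim W'+L}.
\end{equation}
The numerator is a squared canonical correlation, and the denominator accounts for its size under independence. If $|A|>n$, we take $\mathcal W(A)$ to be empty, $q_j=0$ for $j\in A$, and $\Lambda(A,B)=0$.

The following deterministic result says that weakly linked clusters can be inverted separately.

\begin{theorem}\label{det}
Let $A_1,\ldots,A_r$ partition a set $U$ of at most $n$ features, with $\Lambda(A_a,A_b)\le h$ for all $a\ne b$. Let $Q$ have columns $(q_j)_{j\in U}$, each computed within its own cluster, and put
\[
H=Q^TQ-I,\qquad \eta=2h(2|U|+rL).
\]
Define $\hat\rho_{ij}=\hat\rho^{\,A_a}_{ij}$ if $i,j\in A_a$, and $\hat\rho_{ij}=0$ if $i$ and $j$ are in different clusters.
\begin{enumerate}[(a)]
\item The matrix $H$ vanishes within clusters, $\max_{i,j}|H_{ij}|\le\tau$, and $\|H\|^2\le r\eta/2$.
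\item If $\|H\|\le1/2$, then for all $i\in A_a$ and $j\in U\setminus\{i\}$,
\[
\Omega^U_{ii}\le(1+\eta)\,\Omega^{A_a}_{ii}\qquad\text{and}\qquad|\hat\rho^{\,U}_{ij}-\hat\rho_{ij}|\le\tau+2\eta .
\]
\end{enumerate}
\end{theorem}

\noindent No eigenvalue of $\X_U^T\X_U$ appears in these bounds, so the features within a cluster may be arbitrarily close to collinear. Also, the cluster sizes enter only through $\eta$, which is of order $1/n$. The leading error $\tau$ does not involve them, because the residuals $u_j$ are included in (\ref{linkage}).

\section{The residual linkage estimator}\label{sec:method}
\subsection{Clustering followed by thresholding}
Algorithm~\ref{alg1} defines the \emph{residual linkage estimator} (RLE). We call its first step \emph{residual linkage clustering} (RLC).

\begin{algorithm}[H]
\caption{Residual linkage estimator (RLE)}\label{alg1}
\begin{enumerate}[1.]
\item Start from $p$ singletons. While two clusters have $\Lambda(A,B)>h$, merge the pair with the largest linkage. Break ties by a fixed ordering of pairs of subsets.
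\item Set $\hat\rho_{ij}=\hat\rho^{\,A}_{ij}$ if $i\neq j$ belong to the same final cluster $A$ and $|A|\le n$. Otherwise set $\hat\rho_{ij}=0$.
\item Return $\hat E=\{(i,j):|\hat\rho_{ij}|>9\sqrt{L/n}\}$, with the signs of the $\hat\rho_{ij}$.
\end{enumerate}
\end{algorithm}

The only input besides the data is $\delta$. In particular, RLE does not use $K$, $m$, $d$ or $\kappa$. Every linkage can be computed from $\X^T\X$, and after a merge only the linkages of the new cluster need to be evaluated. If no cluster grows beyond size $m$, the total cost is $O\{p^2(n+m^2+\log p)\}$ operations, under the usual operation counts for dense linear algebra.

\subsection{A seeded version}
With fewer observations, RLC may stop early because no two clusters are linked strongly enough. A signed sum of residuals from several clusters can then reveal further members of a component. Our second procedure searches over short descriptions of such sums.

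A \emph{probe} is a non-empty list $(\epsilon_1,j_1),\ldots,(\epsilon_t,j_t)$ of signs and features, with repetition allowed. Given the current clusters, its vector is $y=\sum_a\epsilon_aq_{j_a}$. The probe \emph{flags} the features that it lists, and every feature $j$ with $|q_j^Ty|>\tau\|y\|$. A \emph{move} is a pair of probes. It merges into one all the clusters containing a feature flagged by either probe. A \emph{seed} is a finite, possibly empty, sequence of moves, and its \emph{length} is the total number of entries in its probes.

\begin{algorithm}[H]
\caption{Seeded RLE, with size bound $m$ and budget $T$}\label{alg2}
\begin{enumerate}[1.]
\item For every seed of length at most $T$, start from the output of RLC and apply the moves in order. After each move, resume RLC until it stops. Record the final clusters.
\item For each $i$, consider $\{i\}$ and the recorded clusters that contain $i$ and have at most $m$ features. Let $A(i)$ be one that maximizes $\Omega^A_{ii}$, that is, one that gives the smallest residual sum of squares for feature $i$.
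\item Return $\tilde\rho_{ij}=\hat\rho^{\,A(i)\cup A(j)}_{ij}$ for all $i\ne j$.
\end{enumerate}
\end{algorithm}

Each entry of a seed is specified by a sign, a feature, and whether it ends a probe. Hence there are at most $2(4p)^T$ seeds, and the running time is $p^{O(T+1)}$ once $\X^T\X$ has been formed.

\section{Consistency of the residual linkage estimator}\label{sec:cons}
Most guarantees for polynomial-time graph estimators depend on incoherence or on bounds for the eigenvalues or norms of $\Theta$; see for instance \citet{RWRY} and \citet{RSZZ}. \citet{MVL} showed that $O(d\kappa^{-2}\log p)$ observations suffice without such conditions, using a search that takes time $p^{O(d)}$. \citet{KKMM} obtained polynomial running time for attractive and walk-summable models. \citet{KKMR} gave low-degree evidence that efficient methods need $\Omega(d^{2-\epsilon}\log p)$ observations, even for constant $\kappa$; see also \citet{BDT}. They matched this bound for testing whether the graph is empty, and left open whether it is tight for learning the graph. Their hard instances have a single small non-trivial component. Our results show that the quadratic rate is attained for learning on the whole class of models with small components.

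As for clustering, \citet{DG} select a block structure from thresholded covariance matrices and prove an oracle inequality for density estimation. The closest precursor of RLC is due to \citet{BRGZ}, who merge clusters according to their canonical correlation, and who also use the matrix $I+H$ of Theorem~\ref{det} to study the group lasso. Their consistency theorem assumes that every non-trivial partition of a true cluster has two parts with a sufficiently large population canonical correlation. We make no such assumption.

In what follows, $d_k$ is the maximum degree in $C_k$, and $\kappa_k$ is the smallest $|\rho_{ij}|$ over its edges, with $\kappa_k=\infty$ for a singleton. All proofs are in the Appendix.

\subsection{Separation of the connected components}
RLC compares clusters that were themselves chosen from the data, and a component has exponentially many subsets. Nevertheless, a cutoff with only a logarithmic correction prevents false merges.

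\begin{lem}\label{nofalse}
For every $n$ and $\Sigma$, with probability at least $1-4\delta/5$, each cluster formed by RLC lies within one connected component.
\end{lem}

\subsection{Model selection consistency of RLE}
Our main result treats the components individually, so a very large component does not affect the guarantee for the others.

\begin{theorem}\label{main}
Let $\Sigma$ be any positive definite matrix. With probability at least $1-\delta$, every RLC cluster lies within one component, and the following hold for every $k$ such that
\begin{equation}\label{size}
n\ge256\,(d_k+1)\{p_k+(d_k+1)L\}.
\end{equation}
\begin{enumerate}[(a)]
\item For all $i\in C_k$ and $j\ne i$,
\[
|\hat\rho_{ij}-\rho_{ij}|\le\varepsilon_k:=22\sqrt{\frac Ln}+130\,\frac{p_k}{n}.
\]
\item If $\kappa_k>\varepsilon_k$, then $C_k$ is one of the final clusters, and RLE recovers its edges and their signs exactly.
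\end{enumerate}
\end{theorem}

\noindent Thus, for a non-empty graph, there is a universal constant $c$ such that RLE recovers all components and all signed edges with probability at least $1-\delta$ as soon as
\begin{equation}\label{rate}
n\ge c\left\{(\kappa^{-2}+d^2)\log(p/\delta)+m(\kappa^{-1}+d)\right\}.
\end{equation}
Since $d<m$, the right side is $O\{(\kappa^{-2}+m^2)\log(p/\delta)\}$. Part (a) needs no lower bound on the edges at all.

Theorem~\ref{main} covers the whole setting of Theorem~\ref{old}.

\begin{corollary}\label{cor}
Fix $a>0$. Assume the conditions of Theorem~\ref{old}, other than (iii) and the knowledge of $K$, with sufficiently large constants in (iv). Then for all large $p$, RLE with $\delta=p^{-a}$ recovers $E$ with probability at least $1-p^{-a}$.
\end{corollary}

\begin{remark}\label{fail}
A change of linkage is essential. Following an example of \citet{MVL}, let $p=4$, and let $\Theta$ have unit diagonal, $\theta_{12}=\theta_{13}=1/2$, $\theta_{23}=1-\epsilon$, and feature 4 isolated. For $0<\epsilon\le1/2$ we have $\kappa=1/2$. As $\epsilon\to0$, the standardized features converge in law to $(Z_1,Z_2,-Z_2,Z_3)$, with $Z_1,Z_2,Z_3$ independent. Fix any $n\ge3$. In the limit, single, average and complete linkage on the absolute sample correlations first merge features 2 and 3, and then choose among three exchangeable merges. Given $K=2$, they therefore find the components with probability tending to $1/3$. In contrast, (\ref{rate}) does not depend on $\epsilon$.
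\end{remark}

\begin{remark}
Suppose that $d$ and $\kappa$ are fixed. Then (\ref{rate}) has order $m+\log(p/\delta)$. An oracle that is told the components already needs $n\ge m$ in order to invert their sample covariance matrices, and order $\log p$ is needed by any method that is not told them (Theorem~\ref{lower}).
\end{remark}

\subsection{Consistency with fewer observations}
For sparse principal component analysis, \citet{DKWB} showed how to trade running time for sample size by enumerating sparse sign vectors and thresholding correlations. Our probes adapt that idea. Here each block is arbitrary, and many successive moves may be needed. The main point of the proof is that their total length can be kept small.

\begin{theorem}\label{seeded}
Suppose that every component has at most $m$ features. Let $1\le\ell\le m$ and
\[
n\ge100\,m^2L/\ell .
\]
Run Algorithm~\ref{alg2} with $T=c\,\ell(2+\log\ell)^2$, for a suitable universal constant $c$. With probability at least $1-\delta$,
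\[
\max_{i\ne j}|\tilde\rho_{ij}-\rho_{ij}|\le\tilde\varepsilon:=20\sqrt{\frac Ln}+150\,\frac{mL}{n}.
\]
On this event, if $\kappa>2\tilde\varepsilon$, then thresholding $\tilde\rho_{ij}$ at $\tilde\varepsilon$ recovers the signed edge set.
\end{theorem}

\noindent Exact recovery is therefore possible in time $p^{O(\ell\log^22\ell)}$ from
\begin{equation}\label{rate2}
O\left\{\left(\kappa^{-2}+m/\kappa+m^2/\ell\right)\log(p/\delta)\right\}
\end{equation}
observations. When $\kappa\ge\ell/m$, the last term dominates.

\subsection{Lower bounds}
Let $\mathcal G(p,m,\kappa)$ be the class of models whose components have at most $m$ features and whose non-zero partial correlations are at least $\kappa$ in magnitude. The next result uses known constructions. Part (a) is the argument of \citet{WWR}. Part (b) uses the negatively spiked model of \citet{KKMR} and \citet{BDT}, and the calculation follows \citet{BKW} and \citet{DKWB}. We include the proof because we need the logarithmic factor.

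\begin{theorem}\label{lower}
Let $2\le m\le\sqrt p/2$ and $0<\kappa\le1/2$.
\begin{enumerate}[(a)]
\item Every estimator of the components, or of the edges, has error probability at least $1-(n\kappa^2+\log2)/\log\binom p2$ on some model in $\mathcal G(p,m,\kappa)$.
\item Let $\mathbb P_0$ be the law of $\X$ when $\Sigma=I$. There is a mixture $\mathbb P_1$ of laws of $\X$ under non-empty graphs in $\mathcal G(p,m,\kappa)$ with the following property. If $D(n+D)\le m^2\log^2(p/m^2)/6$, then every polynomial $f$ of degree at most $D$ in the entries of $\X$ satisfies
\[
(\E_1f-\E_0f)^2\le\frac{2m}{\sqrt p}\,\mathrm{Var}_0(f).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $m\le p^{1/2-\epsilon}$. By (b), there is a constant $c_\epsilon>0$ such that, for $1\le \ell\le c_\epsilon m$, polynomials of degree $\ell\log p$ cannot even separate the empty graph from a non-empty one when $n\le c_\epsilon m^2\log p/\ell$. Such polynomials are a standard proxy for algorithms with running time $p^{O(\ell)}$. Together with (a), the case of constant $\ell$ matches the rate $(\kappa^{-2}+m^2)\log p$ of RLE up to a constant factor. Larger $\ell$ matches the last term of (\ref{rate2}). Part (b) is a theorem about polynomials; for general algorithms it is evidence and not a proof.
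\end{remark}

\section{Discussion}\label{sec:disc}
Hierarchical clustering with residual linkage identifies a block diagonal Gaussian graphical model in polynomial time, under conditions that involve only the sizes of the components, their degrees, and the strength of the edges. Ill-conditioning does no harm because each merge absorbs the dependence found so far into an orthonormal basis.

Several questions remain. We have not shown that the term $m(\kappa^{-1}+d)$ in (\ref{rate}) is necessary; it matters only when $m$ is of larger order than $(\kappa^{-1}+d)\log p$. Likewise, we do not claim that the term $m/\kappa$ in (\ref{rate2}), or the factor $\log^22\ell$ in the running time, is necessary. Our results are theoretical and the constants have not been optimized; the seeded search in particular is not meant as a practical method. Finally, Lemma~\ref{nofalse} uses exact independence between components, so approximately block diagonal models will require a different argument.

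\section*{Appendix}
We use the following bounds of \citet[Theorem II.13]{DS}. If $G$ is an $N\times a$ standard Gaussian matrix and $x>0$, then each of
\begin{equation}\label{ds}
\|G\|\le\sqrt N+\sqrt a+\sqrt{2x},\qquad s_{\min}(G)\ge\sqrt N-\sqrt a-\sqrt{2x}
\end{equation}
fails with probability at most $e^{-x}$. In the second bound, $a\le N$ and $s_{\min}$ is the smallest singular value.

\subsection*{Proof of Theorem~\ref{det}}
\begin{proof}
Let $Q_a$ be the part of $Q$ indexed by $A_a$. The diagonal blocks of $H$ vanish, and its other blocks are $Q_a^TQ_b$. Applying (\ref{linkage}) to the lines through $q_i$ and $q_j$ gives $|H_{ij}|\le\tau$. Applying it to the column spaces gives
\[
\|H\|^2\le\sum_{a\ne b}\|Q_a^TQ_b\|^2\le h\sum_{a\neq b}(|A_a|+|A_b|+L)\le hr(2|U|+rL).
\]
This proves (a).

For (b), write $\X_U=QR$, where $R$ is invertible and block diagonal. Let $\Omega^0$ be block diagonal with blocks $\Omega^{A_a}$. Then
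\[
\Omega^0=R^{-1}R^{-T},\qquad\Omega^U=R^{-1}(I+H)^{-1}R^{-T}.
\]
For $i\in A_a$, put $z_i=R^{-T}e_i/\sqrt{\Omega^0_{ii}}$, a unit vector supported on $A_a$. The unit vector $Qz_i$ is a positive multiple of $\X_{A_a}\Omega^{A_a}e_i$. It lies in the column space of $\X_{A_a}$, is orthogonal to every column of that matrix except $\X_i$, and has positive inner product with $\X_i$. Hence $Qz_i=u_i$. Two more applications of (\ref{linkage}) give
\[
|z_i^THz_j|\le\tau,\qquad
\|Hz_i\|^2=\sum_{b\ne a}\|Q_b^Tu_i\|^2\le h(|U|+r+rL)\le\eta/2.
\]
Moreover $z_i^THz_i=0$. The identity $(I+H)^{-1}=I-H+H(I+H)^{-1}H$ yields
\[
\frac{\Omega^U_{ij}-\Omega^0_{ij}}{\sqrt{\Omega^0_{ii}\Omega^0_{jj}}}=-z_i^THz_j+(Hz_i)^T(I+H)^{-1}(Hz_j).
\]
Since $0\prec(I+H)^{-1}\preceq2I$, the last term is at most $\eta$ in magnitude, and is non-negative when $i=j$. Taking $i=j$ gives $1\le\Omega^U_{ii}/\Omega^0_{ii}\le1+\eta$. Taking $i\ne j$ then gives $|g\hat\rho^{\,U}_{ij}-\hat\rho_{ij}|\le\tau+\eta$ for some $g\in[1,1+\eta]$. As $|\hat\rho^{\,U}_{ij}|\le1$, the result follows.
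\end{proof}

\subsection*{Proof of Lemma~\ref{nofalse}}
We first prove a more general statement, which will also be used for the seeded estimator.

\begin{lem}\label{lists}
For each $k$, let $\mathcal F_k$ be a list of at most $4p_k^2$ non-zero subspaces of $\mathbb R^n$ computed from $\X_{C_k}$. Suppose that for every orthogonal matrix $O$, replacing $\X_{C_k}$ by $O\X_{C_k}$ replaces each $W$ in the list by $OW$. Then with probability at least $1-4\delta/5$,
\begin{equation}\label{null}
\|P_WP_{W'}\|^2\le h(\dim W+\dim W'+L)\quad\text{for all }W\in\mathcal F_k,\ W'\in\mathcal F_{k'},\ k\ne k'.
\end{equation}
\end{lem}
\begin{proof}
The matrices $\X_{C_k}$ are independent, and each is invariant in law under left multiplication by orthogonal matrices. We may therefore replace them by $O_k\X_{C_k}$, where the $O_k$ are independent Haar matrices, and condition on $\X$. Any two subspaces from different lists are then independent and uniformly distributed, with fixed dimensions $a$ and $b$.

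If $n\le16(a+b+L)$, the inequality in (\ref{null}) is trivial. Otherwise let $v=\sqrt a+\sqrt b+\sqrt{2L}$, so that $v^2\le4(a+b+L)<n/4$. Condition on $W'$, and represent $W$ as the column space of an $n\times a$ standard Gaussian matrix $G$. By (\ref{ds}), with probability at least $1-2e^{-L}$,
\[
\|P_{W'}P_W\|\le\frac{\|P_{W'}G\|}{s_{\min}(G)}\le\frac{v}{\sqrt n-v}\le\frac{2v}{\sqrt n}\le\sqrt{h(a+b+L)}.
\]
There are at most $(4p^2)^2/2$ pairs of subspaces, and $16p^4e^{-L}=4\delta/5$.
\end{proof}

We now prove Lemma~\ref{nofalse}.
\begin{proof}
Run RLC on $\X_{C_k}$ alone, with the same $h$, $L$ and tie-breaking rule, and call this the $k$th \emph{isolated run}. It involves $p_k$ singletons and at most $p_k-1$ other clusters, so the sizes of these clusters sum to at most $p_k^2$. Let $\mathcal F_k$ list the members of $\mathcal W(A)$ for all of them. Since $|\mathcal W(A)|\le3|A|$, the list has at most $3p_k^2$ members. The sequence of merges depends only on $\X_{C_k}^T\X_{C_k}$, so Lemma~\ref{lists} applies. Assume (\ref{null}).

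We claim that at every step of the full run, the partition is a union of partitions reached by the isolated runs. This is true at the start. If it is true at some step, then clusters from different components have linkage at most $h$, by (\ref{null}). The next merge, if there is one, thus takes place inside some $C_k$. It is the best available merge inside $C_k$, so it is also the next merge of the $k$th isolated run. The claim follows by induction.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}
We need two lemmas. For a positive definite $2\times2$ matrix $M$, write $\cor(M)=M_{12}/\sqrt{M_{11}M_{22}}$, and note that $\cor(M^{-1})=-\cor(M)$.

\begin{lem}\label{two}
Let $M$ and $\Psi$ be positive definite $2\times2$ matrices.
\begin{enumerate}[(a)]
\item If $\Psi$ has unit diagonal and all entries of $M-\Psi$ are at most $\xi$ in magnitude, then $|\cor(M)-\cor(\Psi)|\le2\xi$.
\item If $\alpha^2\Psi\preceq M\preceq\beta^2\Psi$ with $0<\alpha\le\beta$, then $|\cor(M)-\cor(\Psi)|\le4(\beta-\alpha)/(\beta+\alpha)$.
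\end{enumerate}
\end{lem}
\begin{proof}
For (a), $|\cor(M)-M_{12}|\le|1-\sqrt{M_{11}M_{22}}|\le\xi$ and $|M_{12}-\Psi_{12}|\le\xi$. For (b), rescale the coordinates so that $\Psi$ has unit diagonal, and multiply $M$ by $2/(\alpha^2+\beta^2)$. Then $-\xi\Psi\preceq M-\Psi\preceq\xi\Psi$, where $\xi=(\beta^2-\alpha^2)/(\beta^2+\alpha^2)\le2(\beta-\alpha)/(\beta+\alpha)$. The entries of $M-\Psi$ are therefore at most $\xi$ in magnitude, and (a) applies.
\end{proof}

Next we use the bivariate regression representation, as in \citet{RSZZ}. Fix $J=\{i,j\}$, and let $N_J$ consist of $i$, $j$ and their neighbors. Put $\Psi=(\Theta_{JJ})^{-1}$, so that $\cor(\Psi)=\rho_{ij}$. Then $\X_J$ is a linear combination of the columns of $\X_{N_J\setminus J}$ plus $G\Psi^{1/2}$, where $G$ is an $n\times2$ standard Gaussian matrix independent of $\X_{J^c}$. Let $\Pi_U$ be the projection onto the column space of $\X_{U\setminus J}$. By the Schur complement formula,
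\begin{equation}\label{schur}
(\Omega^U_{JJ})^{-1}=\X_J^T(I-\Pi_U)\X_J=\Psi^{1/2}G^T(I-\Pi_U)G\,\Psi^{1/2}.
\end{equation}
For $|U|\le n$, the first equality holds whenever $U\supseteq J$, and the second whenever $U\supseteq N_J$.

\begin{lem}\label{uniform}
With probability at least $1-\delta/5$, the following holds for every $k$ with $n\ge256(p_k+L)$, every $J=\{i,j\}\subseteq C_k$, and every $U$ with $N_J\subseteq U\subseteq C_k$:
\[
|\hat\rho^{\,C_k}_{ij}-\rho_{ij}|\le9\sqrt{L/n},\qquad|\hat\rho^{\,U}_{ij}-\rho_{ij}|\le9\sqrt{L/n}+2p_k/n.
\]
\end{lem}
\begin{proof}
Let $n'=n-p_k+2\ge0.99n$ and $w=\sqrt2+\sqrt{2L}\le2.05\sqrt L$. Conditionally on $\X_{J^c}$, the matrix $(I-\Pi_{C_k})G$ has the singular values of an $n'\times2$ standard Gaussian matrix. By (\ref{ds}), except with probability $3e^{-L}$, these lie in $[\sqrt{n'}-w,\sqrt{n'}+w]$, and $\|G\|\le\sqrt n+w$. On this event, (\ref{schur}) and Lemma~\ref{two}(b) bound the first error by $4w/\sqrt{n'}\le9\sqrt{L/n}$.

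For all admissible $U$ at once,
\[
G^T(I-\Pi_{C_k})G\preceq G^T(I-\Pi_U)G\preceq G^TG .
\]
Lemma~\ref{two}(b), with $\alpha=\sqrt{n'}-w$ and $\beta=\sqrt n+w$, therefore bounds the second error by
\[
\frac{4(2w+\sqrt n-\sqrt{n'})}{\sqrt n+\sqrt{n'}}\le\frac{4w}{\sqrt{n'}}+\frac{p_k}{n'}\le9\sqrt{\frac Ln}+\frac{2p_k}n.
\]
A union bound is needed only over $J$, and $3\binom p2e^{-L}\le\delta/5$.
\end{proof}

We now prove Theorem~\ref{main}.
\begin{proof}
Work on the events of Lemmas~\ref{nofalse} and \ref{uniform}. Fix $k$ satisfying (\ref{size}), and write $\bar d=d_k+1$. If $i\in C_k$ and $j\notin C_k$, then $\hat\rho_{ij}=\rho_{ij}=0$.

Now let $J=\{i,j\}\subseteq C_k$, and let $U$ be the union of the final clusters that meet $N_J$. Then $N_J\subseteq U\subseteq C_k$, and $U$ consists of $r\le|N_J|\le2\bar d$ clusters. Since RLC has stopped, their pairwise linkages are at most $h$. In Theorem~\ref{det} we thus have
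\[
\eta\le\frac{64(p_k+\bar dL)}n,\qquad\|H\|^2\le\frac{64\bar d(p_k+\bar dL)}{n}\le\frac14.
\]
Theorem~\ref{det}(b) and Lemma~\ref{uniform} give
\[
|\hat\rho_{ij}-\rho_{ij}|\le|\hat\rho_{ij}-\hat\rho^{\,U}_{ij}|+|\hat\rho^{\,U}_{ij}-\rho_{ij}|
\le5\sqrt{\frac Ln}+\frac{128(p_k+\bar dL)}n+9\sqrt{\frac Ln}+\frac{2p_k}n .
\]
By (\ref{size}), $\bar d\sqrt{L/n}\le1/16$, so $128\bar dL/n\le8\sqrt{L/n}$. This proves (a).

Suppose that $\kappa_k>\varepsilon_k$. By (a), every edge of $C_k$ has $\hat\rho_{ij}\ne0$, so its endpoints share a cluster. Since $C_k$ is connected, it is a single cluster. The first bound of Lemma~\ref{uniform} then applies to $\hat\rho_{ij}=\hat\rho^{\,C_k}_{ij}$. Non-edges have $|\hat\rho_{ij}|\le9\sqrt{L/n}$. Edges have the correct sign and $|\hat\rho_{ij}|>13\sqrt{L/n}$. This proves (b).
\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}
\begin{proof}
Let $M$ bound the norms in condition (ii). We have $\Gamma^{(k)}\mathrm{vec}(\Sigma_k^{-1})=\mathrm{vec}(\Sigma_k)$, and $\Sigma_k^{-1}$ is supported on $F_k$. Hence
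\[
\mathrm{vec}(\Sigma_k^{-1})_{F_k}=(\Gamma^{(k)}_{F_kF_k})^{-1}\mathrm{vec}(\Sigma_k)_{F_k}.
\]
It follows that $\theta_{ii}\le M^2$ for all $i$, and so $\kappa\ge M^{-2}\min_{(i,j)\in E}|\theta_{ij}|$. Since $p=O(m^2)$, for large $p$ we have $L\le(5+a)\log p\le3(5+a)\log m$. With large enough constants in (iv), we obtain $\kappa\ge23\sqrt{L/n}$ and $256(d+1)^2L\le n/2$. Finally, (\ref{hidden}) gives $(d+1)m\le m^2=o(n)$ and $m/n=o(\sqrt{L/n})$. Thus for large $p$, every component satisfies (\ref{size}) and $\kappa_k>\varepsilon_k$.
\end{proof}

\subsection*{Proof of Theorem~\ref{seeded}}
Put $\gamma=1/(2+\log\ell)\le1/2$ and $T=4\cdot10^6\,\ell/\gamma^2$. The assumption on $n$ gives $\tau^2m^2\le\ell$ and $n\ge100mL$. The key lemma says that whenever Theorem~\ref{det}(b) does not apply, there is a move that is short relative to the number of pairs it joins.

\begin{lem}\label{move}
Assume that $m>10^6\ell/\gamma^2$. Let a set $C$ of at most $m$ features be partitioned into clusters with pairwise linkages at most $h$. Define $Q$ and $H$ as in Theorem~\ref{det}, and suppose that $\|H\|>1/2$. Then there is a move with entries in $C$ that joins $\Delta\ge1$ previously separated pairs of features of $C$, and has length at most $8\cdot10^6\,\tau^2\Delta/\gamma^2$.
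\end{lem}

\noindent The proof compares the spectral norm with a maximum over sign vectors, in the spirit of \citet{BL}, and then sparsifies by Maurey's sampling method.

\begin{proof}
Call non-zero vectors $s,s'\in\{0,\pm1\}^C$ \emph{separated} if no cluster meets both of their supports. Writing $|s|$ for the size of the support, let
\[
\sigma=\max\left\{s^THs'\big/\sqrt{|s||s'|}:\ s,s'\text{ separated}\right\}.
\]
Color the clusters red or blue by independent fair coins, and split any vector as $x=x_R+x_B$ accordingly. Since $H$ vanishes within clusters,
\begin{equation}\label{color}
x^THx=4\,\E\,x_R^THx_B .
\end{equation}
For a sign vector $s$, this gives $s^THs\le2\sigma|s|$, and hence
\begin{equation}\label{Qs}
\|Qs\|^2\le(1+2\sigma)|s|.
\end{equation}

\emph{Step 1: $\sigma\ge\gamma/100$.} Let $\phi(u)=u^{(1+\gamma)/2}$. For separated vectors, Theorem~\ref{det}(a) gives
\[
|s^THs'|\le\min\left\{\sigma\sqrt{|s||s'|},\ \tau|s||s'|\right\}\le\sigma^{1-\gamma}\tau^\gamma\phi(|s|)\phi(|s'|).
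\]
Consider a vector $z$ whose non-zero entries have magnitudes $z_1^*\ge\cdots\ge z_v^*$, and set $z^*_{v+1}=0$. Then $z=\sum_{a\le v}(z_a^*-z_{a+1}^*)s^{(a)}$, where $s^{(a)}$ carries the signs of the $a$ largest entries. By summation by parts and the Cauchy--Schwarz inequality,
\[
\sum_a(z_a^*-z_{a+1}^*)\phi(a)=\sum_az_a^*\{\phi(a)-\phi(a-1)\}\le\|z\|\left(\int_0^m\phi'(u)^2du\right)^{1/2}\le\|z\|\sqrt{m^\gamma/\gamma}.
\]
Choose a unit vector $x$ with $|x^THx|>1/2$. By (\ref{color}), some coloring has $|x_R^THx_B|>1/8$. Decomposing $x_R$ and $x_B$ as above, and using $\|x_R\|\|x_B\|\le1/2$, we get
\[
\frac18<\frac{\sigma^{1-\gamma}(\tau m)^\gamma}{2\gamma}\le\frac{\sigma^{1-\gamma}\ell^{\gamma/2}}{2\gamma}\le\frac{\sigma^{1-\gamma}\sqrt e}{2\gamma}.
\]
Thus $\sigma\ge(\gamma/7)^{1/(1-\gamma)}\ge(\gamma/7)^{1+2\gamma}\ge\gamma/98$. The last inequality holds because $(\gamma/7)^{2\gamma}$ decreases on $(0,1/2]$ to the value $1/14$.

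\emph{Step 2: a short probe.} Let $(s,s')$ attain $\sigma$, and put $a=|s|$, $b=|s'|$ and $\mu=\sigma/(2\sqrt{ab})$. Since $\sigma\sqrt{ab}\le\tau ab$, we have $\mu\le\tau/2$. Deleting an entry $j\in\supp s$ leaves a bilinear form of value at most $\sigma\sqrt{(a-1)b}$. Therefore
\begin{equation}\label{row}
s_j(Hs')_j\ge\sigma\sqrt b\,(\sqrt a-\sqrt{a-1})\ge b\mu\qquad\text{for all }j\in\supp s.
\end{equation}
Let $t=\lceil24\tau^2/\mu^2\rceil\le100\tau^2ab/\sigma^2$. Draw $j_1,\ldots,j_t$ independently and uniformly from $\supp s'$, and consider the probe with vector $y=\sum_{v\le t}s'_{j_v}q_{j_v}$.

For $j\in\supp s$, the variable $s_jq_j^Ty=\sum_vs_jH_{jj_v}s'_{j_v}$ has mean at least $t\mu$ by (\ref{row}), and variance at most $t\tau^2$. By Chebyshev's inequality, it is at most $t\mu/2$ with probability at most $4\tau^2/(t\mu^2)\le1/6$. By Markov's inequality, this happens for more than half of $\supp s$ with probability at most $1/3$.

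By (\ref{Qs}), $\E\|y\|^2\le t+t^2\|Qs'\|^2/b^2\le t+t^2(1+2\sigma)/b$. Also $\tau^2a\le\ell/m$, and Step 1 gives $(1+2\sigma)/\sigma^2\le2\cdot10^4/\gamma^2$. Hence
\[
\mathbb P\left(\tau\|y\|>\frac{t\mu}2\right)\le\frac16+\frac{16\tau^2a(1+2\sigma)}{\sigma^2}\le\frac16+\frac{3.2\cdot10^5\,\ell}{\gamma^2m}<\frac12 .
\]
The two failure probabilities sum to less than one. So some probe of length $t$ has $|q_j^Ty|>t\mu/2\ge\tau\|y\|$ for at least half of the $j\in\supp s$, and it flags these features.

\emph{Step 3: the move.} By symmetry, another probe of length $t$ flags at least half of $\supp s'$. Since $s$ and $s'$ are separated, the move formed by these two probes joins $\Delta\ge ab/4$ previously separated pairs. Its length is $2t\le800\tau^2\Delta/\sigma^2\le8\cdot10^6\tau^2\Delta/\gamma^2$.
\end{proof}

We now prove Theorem~\ref{seeded}.
\begin{proof}
\emph{Step 1: a good seed for each component.} Consider Step 1 of Algorithm~\ref{alg2} on $\X_{C_k}$ alone. Call a seed with entries in $C_k$ \emph{good} if its length is at most $T$, each of its moves merges at least two clusters, and its final partition has $\|H\|\le1/2$.

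A good seed always exists. First suppose that $m\le10^6\ell/\gamma^2$. If RLC returns one cluster, use the empty seed. Otherwise use a single move in which both probes list all of $C_k$; its length is at most $2m\le T$. In either case the final $H$ is zero. Now suppose that $m>10^6\ell/\gamma^2$. Apply Lemma~\ref{move} each time RLC stops with $\|H\|>1/2$. Each pair of features is joined only once, so the process ends and the values of $\Delta$ sum to at most $m^2/2$. The total length is at most $4\cdot10^6\tau^2m^2/\gamma^2\le T$.

\emph{Step 2: the other components do not interfere.} For each $k$, take the first good seed in a fixed ordering. This seed and its isolated run depend only on $\X_{C_k}^T\X_{C_k}$. Let $\mathcal F_k$ list the members of $\mathcal W(A)$ for all clusters of that run, including its initial RLC phase, and the lines through its non-zero probe vectors. There are at most $p_k-1$ merges and moves in total, so the list has at most $3p_k^2+2(p_k-1)\le4p_k^2$ members. Lemma~\ref{lists} applies. Assume (\ref{null}).

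Run the chosen seed for $C_k$ on all of $\X$, and repeat the induction in the proof of Lemma~\ref{nofalse}. No RLC step merges across components. No probe flags a feature $j\notin C_k$, because (\ref{null}) gives $|q_j^Ty|\le\tau\|y\|$. Hence the final clusters of the isolated run are among those recorded by Algorithm~\ref{alg2}. Write $C(i)$ for the component of $i$. Theorem~\ref{det}(b) with $U=C(i)$, and the choice of $A(i)$, give
\begin{equation}\label{cand}
\Omega^{A(i)}_{ii}\ge\frac{\Omega^{C(i)}_{ii}}{1+\bar\eta}\quad\text{for all }i,\qquad\text{where }\bar\eta=\frac{45mL}n\ge2h(2m+mL).
\end{equation}

\emph{Step 3: uniform bounds for the selected sets.} Let $\zeta=5\sqrt{L/n}+13mL/n<1$. Fix $J=\{i,j\}$, and let $G$ be as in (\ref{schur}). For $U\supseteq J$ with $|U|\le2m$, put $U'=U\cup C(i)\cup C(j)$. Then $U'\supseteq N_J$ and $|U'|\le4m\le n$. There are at most $p^{2m}$ choices of $U$, and each $\Pi_{U'}$ is independent of $G$. By (\ref{ds}) and a union bound, except with probability $2e^{-L}$,
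\[
s_{\min}(G)^2\ge n-5\sqrt{nL},\qquad
\max_U\|\Pi_{U'}G\|^2\le\left(2\sqrt m+\sqrt2+\sqrt{2L+4m\log p}\right)^2\le13mL.
\]
On this event $G^T(I-\Pi_{U'})G\succeq n(1-\zeta)I$. Since $\Pi_U\preceq\Pi_{U'}$, it follows from (\ref{schur}) that
\begin{equation}\label{up}
n(1-\zeta)\,\Omega^U_{JJ}\preceq n(1-\zeta)\,\Omega^{U'}_{JJ}\preceq\Theta_{JJ}\qquad\text{for all such }U.
\end{equation}

Next, $1/\Omega^{C(i)}_{ii}$ is the least residual sum of squares for regressing $\X_i$ on the rest of $C(i)$. The true regression coefficients leave a sum of squares distributed as $\chi^2_n/\theta_{ii}$. So by (\ref{ds}), except with probability $e^{-L}$,
\begin{equation}\label{down}
n\,\Omega^{C(i)}_{ii}\ge\theta_{ii}/(1+\zeta).
\end{equation}
As $(p^2+p)e^{-L}\le\delta/5$, the bounds (\ref{cand})--(\ref{down}) hold for all $i$ and $J$ with probability at least $1-\delta$.

\emph{Step 4: conclusion.} Take $U=A(i)\cup A(j)$ and $M=n(1-\zeta)\Omega^U_{JJ}$. Rescale the two coordinates so that $\Theta_{JJ}$ has unit diagonal. Adding regressors cannot increase a residual sum of squares, so $\Omega^U_{ii}\ge\Omega^{A(i)}_{ii}$, and similarly for $j$. By (\ref{cand}) and (\ref{down}), both diagonal entries of $M$ are at least
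\[
\frac{1-\zeta}{(1+\zeta)(1+\bar\eta)}\ge1-2\zeta-\bar\eta .
\]
By (\ref{up}), $\Theta_{JJ}-M$ is positive semidefinite. Its diagonal entries are at most $2\zeta+\bar\eta$, so all of its entries are at most $2\zeta+\bar\eta$ in magnitude. Lemma~\ref{two}(a) now gives
\[
|\tilde\rho_{ij}-\rho_{ij}|=|\cor(M)-\cor(\Theta_{JJ})|\le4\zeta+2\bar\eta\le\tilde\varepsilon.
\]
The statement about thresholding is immediate.
\end{proof}

\subsection*{Proof of Theorem~\ref{lower}}
\begin{proof}
For (a), consider the $\binom p2$ models with unit variances in which one pair has correlation $\kappa$ and all other pairs are uncorrelated. They have distinct partitions into components. Each has Kullback--Leibler divergence $-\frac n2\log(1-\kappa^2)\le n\kappa^2$ from $\mathbb P_0$. Fano's inequality gives the claim.

For (b), draw a uniform set $S$ of $m$ features, and let $\Theta=I+\frac\kappa{1-\kappa}1_S1_S^T$. The graph is a clique on $S$ with partial correlations $-\kappa$. Moreover $\Sigma=I-\beta vv^T$, where $v=1_S/\sqrt m$ and $\beta\in(0,1)$ does not depend on $S$. Let $\mathbb P_1$ be the resulting mixture.

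Let $\psi_a$ be the orthonormal Hermite polynomials. Given $S$, the likelihood ratio for one observation $x$ is bounded, and it equals $\sum_jc_j\psi_{2j}(v^Tx)$ with $c_j^2=\beta^{2j}4^{-j}\binom{2j}j$. Thus $\sum_jc_j^2z^j=(1-\beta^2z)^{-1/2}$. For unit vectors $v$ and $v'$, the null expectation of $\psi_a(v^Tx)\psi_b(v'^Tx)$ is $(v^Tv')^a$ if $a=b$, and zero otherwise. Multiply over the $n$ observations and average over $S$. The Hermite components of $d\mathbb P_1/d\mathbb P_0$ of odd degree vanish, and the component of degree $2j$ has squared norm
\[
b_j=\binom{n/2+j-1}{j}\beta^{2j}\,\E(R/m)^{2j},
\]
where $R=|S\cap S'|$ for two independent draws. By the Cauchy--Schwarz inequality,
\[
(\E_1f-\E_0f)^2\le\mathrm{Var}_0(f)\sum_{1\le j\le D/2}b_j .
\]

Put $g=\log(p/m^2)$. Then $\mathbb P(R\ge r)\le\binom mr(m/p)^r\le e^{-rg}$, and $e^{-g/2}=m/\sqrt p\le1/2$. For $j\ge1$, therefore,
\[
\E R^{2j}\le\left(\max_{r>0}r^{2j}e^{-rg/2}\right)\sum_{r\ge1}e^{-rg/2}\le\left(\frac{4j}{eg}\right)^{2j}\frac{2m}{\sqrt p}.
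\]
The binomial coefficient in $b_j$ is at most $\{e(n+j)/j\}^j$. For $1\le j\le D/2$ we obtain
\[
b_j\le\frac{2m}{\sqrt p}\left\{\frac{16j(n+j)}{e\,m^2g^2}\right\}^j\le\frac{2m}{\sqrt p}\left\{\frac{3D(n+D)}{m^2g^2}\right\}^j\le\frac{2m}{\sqrt p}\,2^{-j}.
\]
Summing over $j$ completes the proof.
\end{proof}

\end{document}
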